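\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}

\title{About the error of the replica symmetric formula below the
Almeida-Thouless line of the Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

This note determines by how much the replica symmetric formula misses the
free energy of the Sherrington-Kirkpatrick model \cite{sk} below the
Almeida-Thouless line \cite{at}, where Toninelli \cite{ton} proved that the
two differ. We find the error up to absolute multiplicative constants in the
whole region below the line. We also find its exact leading term as the line
is approached, uniformly along the line. In particular, in a nonzero field
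the transition is of third order. The lower bounds come from trial order
parameters, as in \cite{ton}. The upper bounds come from trial martingales in
Mourrat's dual form of the Parisi formula \cite{mourrat}.

For $\beta>0$, $h\ge0$ and independent standard Gaussian couplings $J_{ij}$,
the quenched free energy per site $F_N$ is given by
\[
-\beta F_N=\frac1N\E\ln\sum_{\sigma\in\{\pm1\}^N}e^{\beta\mathcal H_N(\sigma)},
\qquad
\mathcal H_N(\sigma)=\frac1{\sqrt N}\sum_{i<j}J_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i .
\]
Write $T=\tanh$ and $S=\cosh^{-2}$, and let $z$ be a standard Gaussian
variable. Let $\bar q$ be the largest solution (the only one if $h>0$) of
\[
\bar q=\E T^2(Y),\qquad Y=\beta h+\beta\sqrt{\bar q}\,z .
\]
The replica symmetric formula and the Almeida-Thouless parameter are
\[
\bar\alpha=\ln2+\frac{\beta^2}4(1-\bar q)^2+\E\ln\cosh Y,
\qquad \eps=\beta^2\E S^2(Y)-1 .
\]
The line is $\{\eps=0\}$, and the region below it is $\{\eps>0\}$. In that
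region $\beta>1$ and $\bar q>0$.

We use the variable $t=\beta^2q$ in place of the overlap $q$, and put
$L=\beta^2$, $H=\beta h$, $\tau=L\bar q$. An order parameter is a
nondecreasing function $m:[0,L]\to[0,1]$. Let $\Phi^m$ solve
\[
\Phi^m_t+\tfrac12\big(\Phi^m_{yy}+m(t)(\Phi^m_y)^2\big)=0,
\qquad\Phi^m(L,y)=\ln\cosh y,
\]
and set
\[
\cP(m)=\ln2+\Phi^m(0,H)-\frac1{2L}\int_0^Lt\,m(t)\,dt,
\qquad\bar\alpha_P=\inf_m\cP(m).
\]
Guerra \cite{guerra} proved that $-\beta F_N\le\bar\alpha_P$ for all $N$, and
Talagrand \cite{tal} that $-\beta F_N\to\bar\alpha_P$. The minimizer $m_P$ is
unique \cite{ac}, and $q\mapsto m_P(Lq)$ is the distribution function of the
Parisi measure. For $\bar m=\mathbf 1_{[\tau,L]}$ one has
$\cP(\bar m)=\bar\alpha$. The error that we study is
\[
\Delta(\beta,h)=\bar\alpha-\bar\alpha_P\ge0 .
\]

The theorem of \cite{ton} says that $\Delta>0$ when $\eps>0$. After partial
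results, notably by Jagannath and Tobasco \cite{jt}, Lopatto \cite{lop1}
proved that $\Delta=0$ when $h>0$ and $\eps\le0$; see also \cite{kn} for
estimates at finite $N$. Below the line, the Parisi measure is now known to be
supported on an interval \cite{zhou,lop2,lop3}. Pei \cite{pei} has expanded
$\bar\alpha_P$ as $h\to0$ at fixed $\beta>1$. The order of the transition and
the form of the solution near the line have been computed in the physics
literature by formal expansions \cite{cr,crt,jkr}. We know of no earlier proof
of these predictions in a field, nor of a sharp estimate of $\Delta$
throughout the region $\eps>0$.

From now on $c$ and $C$ denote positive absolute constants, which may change
from line to line.

\begin{theorem}\label{t1}
For all $\beta>0$ and $h\ge0$ such that $\eps>0$,
\[
c\,\frac{\eps^3}{\beta^2\bar q}\le\Delta(\beta,h)\le C\,\frac{\eps^3}{\beta^2\bar q}.
\]
In particular $-\beta F_N\le\bar\alpha-c\,\eps^3/(\beta^2\bar q)$ for every $N$.
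\end{theorem}

Here $\eps$ need not be small: at fixed $h$ it grows like $\beta$. To state
the exact asymptotics for small $\eps$, define
\[
A=4\beta^2\E[T^2S^2(Y)],\qquad B=2\beta^2\E S^3(Y),\qquad
\Theta(\xi)=\frac95\,\frac{1+3\xi+6\xi^2+5\xi^3}{(1+\xi+\xi^2)^3}.
\]
We shall see that $0<A<B$ below the line. Note that $\Theta(1)=1$.

\begin{theorem}\label{t2}
As $\eps\downarrow0$, uniformly in $\beta$ and $h\ge0$,
\begin{equation}\label{exact}
\Delta(\beta,h)=(1+o(1))\,\frac{\eps^3\,\Theta(\xi)}{12\beta^2A(B-A)},
\qquad\xi=\Big(1-\frac{3\eps}{4\bar q^2}\Big)_+^{1/3}.
\end{equation}
\end{theorem}

The factor $\Theta$ matters only near $(\beta,h)=(1,0)$, where it describes
the crossover between (i) and (ii) below.

\begin{corollary}
(i) At a point of the line with $h>0$, the function $\bar\alpha_P$ has a
second order Taylor expansion, equal to that of $\bar\alpha$, and has no third
order one.

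(ii) As $\beta\downarrow1$, $\Delta(\beta,0)\sim\frac2{45}(\beta-1)^5$.

(iii) For every $h\ge0$,
\[
c\,e^{-3h^2/2}\le\E|z+h|-\lim_{N\to\infty}\frac1N\E\max_\sigma\mathcal H_N(\sigma)
\le C\,e^{-3h^2/2}.
\]
\end{corollary}

The proof also shows how the atom at $\bar q$ splits. Although the support of
the Parisi measure is an interval, its scaling limit has only two atoms, as
predicted in \cite{jkr}.

\begin{theorem}\label{t3}
Let $(\beta,h)$ tend, with $\eps>0$, to a point of the line with positive
field. Under the Parisi measure, the law of $\beta^2(q-\bar q)/\eps$ converges
weakly to
\[
\frac AB\,\delta_{-1/A}+\Big(1-\frac AB\Big)\delta_{1/(B-A)},
\]
where $A$ and $B$ are evaluated at the limit point.
\end{theorem}

We shall use the following standard facts \cite{ac,jtdp,chen}. The
$y$-derivatives of $\Phi^m$ of every positive order are bounded and
continuous, with $|\Phi^m_y|\le1$ and $0<\Phi^m_{yy}\le1$. Let $W$ be a
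Brownian motion with filtration $(\cF_t)$, and let
\[
dX^m_t=m(t)\Phi^m_y(t,X^m_t)\,dt+dW_t,\qquad X^m_0=H .
\]
Then $u^m_t=\Phi^m_y(t,X^m_t)$ and $\chi^m_t=\Phi^m_{yy}(t,X^m_t)$ satisfy
\begin{equation}\label{ito}
du^m=\chi^m\,dW,\qquad d\chi^m=-m(\chi^m)^2dt+\Phi^m_{yyy}\,dW .
\end{equation}
Moreover
\begin{equation}\label{control}
\Phi^m(0,H)=\max_v\E\Big[\ln\cosh\Big(H+W_L+\int_0^Lmv\,dt\Big)
-\frac12\int_0^Lmv^2dt\Big],
\end{equation}
where the maximum is over progressively measurable $v$ with $|v|\le1$ and is
attained at $u^m$. Put
\[
G_m(t)=L\,\E(u^m_t)^2-t,\qquad\gamma_m(t)=L\,\E(\chi^m_t)^2=1+G_m'(t).
\]
The functional $\cP$ is continuous in the $L^1$ norm and convex, and its
derivative at $m$ in the direction of another order parameter $\tilde m$ is
$\frac1{2L}\int_0^L(\tilde m-m)G_m\,dt$. When $m=\bar m$ we drop the index
$m$ from all these objects.

These facts bound $\Delta$ from both sides. Given $m$, let
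$m_\theta=\bar m+\theta(m-\bar m)$ and $D(t)=\int_t^L(\bar m-m)$. An
integration by parts shows that $-2L\frac d{d\theta}\cP(m_\theta)$ equals
\[
V(\theta)=D(0)G_{m_\theta}(0)+\int_0^LD\,(\gamma_{m_\theta}-1)\,dt .
\]
Hence, by convexity,
\begin{equation}\label{primal}
2L\Delta\ge\int_0^1V(\theta)\,d\theta\ge V(1).
\end{equation}

The opposite bound is the easy half of the duality in \cite{mourrat}. By a
trial martingale we mean a martingale $v_t=v_0+\int_0^t\sigma\,dW$ with values
in $[-1,1]$, in the filtration of some Brownian motion $W$. Let $I$ be the
Legendre transform of $\ln\cosh$, let $G^v(t)=L\,\E v_t^2-t$, and define
\[
\cC(v)=\bar\alpha-\ln2-\E\Big[Hv_0+\int_0^L\sigma\,dt-I(v_L)\Big]
-\frac1{2L}\int_\tau^LG^v\,dt .
\]
Insert $\ln\cosh y\ge yv_L-I(v_L)$ in (\ref{control}), and use
$\E v_Lv_t=\E v_t^2$ and $\E v_LW_L=\E\int\sigma\,dt$. This gives, for every
$m$,
\begin{equation}\label{dual0}
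\cP(m)-\bar\alpha\ge-\cC(v)+\frac1{2L}\int_0^L(m-\bar m)G^v\,dt .
\end{equation}
Equality holds for $v=u^m$, so $\cC(u)=0$. Since $0\le m\le1$, we obtain
\begin{equation}\label{dual}
\Delta\le\cC(v)+\frac1{2L}\int_\tau^L(G^v)_+\,dt
\qquad\text{whenever }G^v\ge0\text{ on }[0,\tau].
\end{equation}

We next describe the replica symmetric functions $G$ and $\gamma$, assuming
$\bar q>0$. Write $\lambda=1+\eps$ and $P_sf(y)=\E f(y+\sqrt s\,z)$. We often
use that $\ln S$ is $2$-Lipschitz, that $-2S\le S''\le4S$, and that
$|S'''|\le CS$. By definition $G(0)\ge0$, $G(\tau)=0$ and
$\gamma(\tau)=\lambda$.

For $t\le\tau$ we have $X_t=H+W_t$ and $\Phi_{yy}(t,\cdot)=P_{\tau-t}S$. Thus
$\E\chi_t=1-\bar q$, and It\^o's formula gives
$\gamma^{(j)}(t)=L\,\E[(P_{\tau-t}S^{(j)})(X_t)^2]$. All these derivatives
are nonnegative, hence nondecreasing, and
\begin{equation}\label{left}
\gamma'(\tau-)=A,\qquad\gamma''\le16\lambda,\qquad\gamma'''\le C\lambda
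\qquad\text{on }[0,\tau].
\end{equation}
The function $G$ is strictly convex on $[0,\tau]$. As $G(0)\ge G(\tau)$,
\begin{equation}\label{g0}
L(1-\bar q)^2=\gamma(0)\le1 .
\end{equation}
If $\eps>0$, there is a unique $\ell\in(0,\tau]$ with $G(\tau-\ell)=0$. Then
$G\ge0$ on $[0,\tau-\ell]$, and $\gamma$ has mean $1$ on the interval
$J=[\tau-\ell,\tau]$.

For $t\ge\tau$ we have $\Phi_y=T$ and $\gamma(t)=L\,\E S^2(X_t)$. Here It\^o's
formula gives
\begin{equation}\label{right}
\gamma'(t)=L\,\E(4S^2-6S^3)(X_t),\qquad\gamma'(\tau+)=A-B,\qquad
|\gamma''|\le C\gamma .
\end{equation}
The symmetrized density of $X_\tau$, which has the law of $Y$, is
\begin{equation}\label{dens}
\rho\,e^{-y^2/2\tau}\cosh(Hy/\tau),\qquad
\rho=(2\pi\tau)^{-1/2}e^{-H^2/2\tau}.
\end{equation}
In the next lemma, the bound $H\le\tau$ and the exponential decay of $\gamma$
are due to Lopatto \cite{lop1}, whose argument we follow.

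\begin{lemma}\label{l1}
Suppose that $\eps>0$.

(a) $H\le\tau$, and $\gamma'\le-\gamma/2$ on $[\tau,L]$. Moreover
$\lambda/2\le B-A\le B\le2\lambda$ and $\lambda\le L-\tau\le2\lambda$.

(b) $c\lambda\min(1,\tau)\le A\le4\lambda\bar q\le4\lambda\min(1,\tau)$.

(c) $|\gamma-1|\le\eps$ on $J$, and
$\eps/(2\lambda\bar q)\le\ell\le C\lambda\eps/\bar q$.
\end{lemma}

\begin{proof}
(a) Since $S\le1$, we have $B\le2\lambda$ and
$L-\tau=L\,\E S(Y)\ge\lambda>1$. Suppose that $H>\tau$, and let
$Y'=\tau+\sqrt\tau z$, so that $\E T^2(Y')\le\bar q$. The product of $1-T$ and
the density of $Y'$ is even, whence $\E[Y'T(Y')]=\tau$. The Cauchy-Schwarz
inequality gives $\tau^2\le\tau(1+\tau)\bar q$. This means $L-\tau\le1$, a
contradiction.

Let $w$ be the function (\ref{dens}) divided by $\cosh y$. Since $H\le\tau$,
it is even and decreasing in $|y|$, and so is $P_sw$. After time $\tau$, the
process $X$ is the Doob transform of Brownian motion by $\cosh$. So
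$X_{\tau+s}$ has symmetrized density $e^{-s/2}\cosh y\,P_sw(y)$. Chebyshev's
inequality for monotone functions of $|y|$ now gives, for $t\ge\tau$,
\[
\frac{\E S^3(X_t)}{\E S^2(X_t)}\ge\frac{\int\cosh^{-5}}{\int\cosh^{-3}}=\frac34,
\qquad
\frac{\E S^2(X_t)}{\E S(X_t)}\ge\frac{\int\cosh^{-3}}{\int\cosh^{-1}}=\frac12 .
\]
With (\ref{right}), this proves the remaining claims.

(b) Chebyshev's inequality gives $A\le4\lambda\bar q$, and $\bar q\le\tau$
because $L>1$. In (\ref{dens}) we have $1\le\cosh(Hy/\tau)\le\cosh y$.
Therefore $\E[T^2S^2(Y)]\ge c\rho\min(1,\tau)^{3/2}$ and
$\E S^2(Y)\le C\rho\min(1,\tau)^{1/2}$. The ratio of these expectations is
$A/4\lambda$.

(c) On $J$ the function $\gamma$ is increasing and convex, with mean $1$. Thus
$\gamma(\tau-\ell)+\lambda\ge2$, which proves the first claim. Averaging
$\gamma(\tau-s)\ge\lambda-As$ over $s\in[0,\ell]$ gives
$\ell\ge2\eps/A\ge\eps/(2\lambda\bar q)$.

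We show next that $\ell\le C\lambda^2$. We may assume $\tau>1$, and then
$\lambda\ge cL\rho$ by (\ref{dens}). For $0<s\le\tau$ we have
$\gamma(\tau-s)=L\,\E[S(Y_1)S(Y_2)]$, where $Y_1,Y_2$ are jointly Gaussian
with mean $H$, variance $\tau$ and covariance $\tau-s$. With
$\bar y=(y_1+y_2)/2$, their density is
\[
\frac1{2\pi\sqrt{s(2\tau-s)}}
\exp\Big(-\frac{(\bar y-H)^2}{2\tau-s}-\frac{(y_1-y_2)^2}{4s}\Big)
\le\frac{\rho\,e^{|\bar y|}}{\sqrt{2\pi s}},
\]
where we used $H\le\tau$. Hence $\gamma(\tau-s)\le C\lambda/\sqrt s$, and
averaging over $[0,\ell]$ gives $\ell\le C\lambda^2$.

Finally let $s_1=A/(32\lambda)$. By (b),
$\ell\le\min(\tau,C\lambda^2)\le C\lambda^2s_1$. By (\ref{left}),
$\gamma(\tau-s)\le\lambda-\frac A2\min(s,s_1)$. Averaging once more, we get
\[
\eps\ge\frac A4\min(\ell,s_1)\ge\frac{cA\ell}{\lambda^2}\ge\frac{c\bar q\ell}\lambda .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}, upper bound]
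The martingale $u$ cannot be used in (\ref{dual}), because $G<0$ inside $J$.
We correct this by a change of time. Let $\psi(s)=s+G(s)$ on $J$ and
$\psi(s)=s$ elsewhere. This is an increasing bijection of $[0,L]$, with
$\psi'=\gamma$ on $J$. Define
\[
v_{\psi(s)}=u_s,\qquad\widetilde W_{\psi(s)}=\int_0^s\sqrt{\psi'}\,dW .
\]
Then $\widetilde W$ is a Brownian motion, and $dv=\sigma\,d\widetilde W$ with
$\sigma_{\psi(s)}=\chi_s/\sqrt{\psi'(s)}$. We have $G^v=0$ on $J$ and $G^v=G$
elsewhere, so (\ref{dual}) applies. Only the term $\E\int\sigma\,dt$
distinguishes $\cC(v)$ from $\cC(u)=0$. Since $\gamma$ has mean $1$ on $J$,
\[
\cC(v)=(1-\bar q)\int_J(1-\sqrt\gamma)\,ds
=\frac{1-\bar q}2\int_J(1-\sqrt\gamma)^2ds .
\]
These two expressions and Lemma \ref{l1} give
\[
\cC(v)\le(1-\bar q)\,\ell\,\min(1,\eps^2)
\le\frac{2\lambda}L\cdot\frac{C\lambda\eps}{\bar q}\cdot\frac{4\eps^2}{\lambda^2}
\le\frac{C\eps^3}{L\bar q}.
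\]
By Lemma \ref{l1}(a) and the inequality $1-e^{-x}\le x/(1+x/2)$, $x\ge0$,
\[
G(\tau+s)\le2\lambda(1-e^{-s/2})-s\le\frac{s(\eps-s/4)}{1+s/4}.
\]
Thus $\int_\tau^LG_+\le\frac83\eps^3$, and the bound follows from (\ref{dual}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}, lower bound]
As in \cite{ton} we use one step of symmetry breaking, but we spread the mass
on both sides of $\tau$ and preserve its mean. Let $0<a\le\tau$ and
$0<b\le L-\tau$, and put $t_0=\tau-a$, $t_1=\tau+b$. Take $m=0$ before $t_0$,
$m=p=b/(a+b)$ on $[t_0,t_1)$, and $m=1$ afterwards. Then $D$ is a nonnegative
tent function on $[t_0,t_1]$, with integral $ab/2$.

By (\ref{ito}), $\chi^m$ is a supermartingale, and
$\chi^m_{t_1}=S(X^m_{t_1})$. Let $R(y)=\E[S(X^m_{t_1})\mid X^m_{t_0}=y]$.
Jensen's inequality gives $\gamma_m\ge L\,\E R(X_{t_0})^2$ on $[t_0,t_1]$. By
(\ref{primal}),
\begin{equation}\label{tent}
\Delta\ge\frac{ab}{4L}\big(L\,\E R(X_{t_0})^2-1\big).
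\end{equation}

The drift moves $X^m$ by at most $b$ during $[t_0,t_1]$. Hence
$R\ge e^{-2b}P_{a+b}S\ge e^{-3b}P_aS$, and
\[
L\,\E R(X_{t_0})^2\ge e^{-6b}\gamma(\tau-a)\ge\lambda e^{-6b}(1-4\bar qa).
\]
Choose $a=\eps/(12\lambda\bar q)$ and $b=\eps/(18\lambda)$, which Lemma
\ref{l1} allows. The right side is at least $1+\eps/3$, so that
\begin{equation}\label{moderate}
\Delta\ge\frac{\eps^3}{2592\,\lambda^2L\bar q}.
\end{equation}

For large $\lambda$ we need another choice. Let $\eta\in(0,\frac12]$, assume
$\lambda\ge1/\eta$, and take $b=\eta\lambda\ge1$ and $a=b^2$. The constants in
the next estimates do not depend on $\eta$. By (\ref{g0}),
$\lambda(1-\bar q)\le1$, so $\bar q\ge\frac12$. By (\ref{dens}),
$\lambda\le\frac\pi2L\rho\le\pi\tau\rho$. It follows that
$a\le\frac\tau2e^{-H^2/\tau}$, and so $t_0\ge\tau/2$ and $H^2a\le\tau^2$. For
$|y|\le b$, the symmetrized density of $X_{t_0}$ is therefore at least
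\[
(2\pi t_0)^{-1/2}e^{-(H^2+y^2)/2t_0}\ge e^{-3/2}\rho\ge c\lambda/L .
\]
On $[t_0,t_1]$, the process $X^m$ is the Doob transform of Brownian motion by
$e^{p\Phi^m}$. Thus
\[
R=\frac{P_{a+b}(S\cosh^p)}{P_{a+b}(\cosh^p)} .
\]
We have $b^2\le a+b\le2b^2$ and $p\le1/b$. So for $|y|\le b$ the numerator is
at least $c/b$, and the denominator is at most $\E e^{1+\sqrt2|z|}$. Altogether
$L\,\E R(X_{t_0})^2\ge c\lambda/b=c/\eta$. Fix $\eta$ so small that this is at
least $2$. Then (\ref{tent}) gives
\[
\Delta\ge\frac{\eta^3\lambda^3}{4L}\ge\frac{\eta^3\eps^3}{8L\bar q}.
\]
For $\lambda<1/\eta$, the bound (\ref{moderate}) suffices.
\end{proof}

We turn to the exact asymptotics. Consider any sequence of parameters with
$0<\eps\le1$ and $\eps\to0$, and put $\delta=\eps/\bar q$. Lemma \ref{l1}
gives $\eps\le2\lambda\bar q\tau$ and $\bar q\ge c\min(1,\tau)$. Therefore
\begin{equation}\label{scales}
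\eps\le C\bar q^2,\qquad\eps\le\delta\le C\sqrt\eps,\qquad\ell\le C\delta .
\end{equation}
It is enough to prove (\ref{exact}) along subsequences on which
$\eps/\bar q^2$ converges to some $r\ge0$. The right side of (\ref{exact}) is
of order $\eps^2\delta/L$.

Fix $K\ge2$ and consider a window $U=[t_-,t_+]$, where $t_+=\tau+K\eps$ and
$\max(0,\tau-K\delta)\le t_-\le\tau$. The symbols $O$ and $o$ may depend on
$K$ and $r$. Since $L$ may be unbounded, we measure errors relative to the
value of $S$ at the start of the window. Condition on $X_{t_-}=y$, and write
$O_*(a)$ for a random variable whose conditional $n$-th absolute moment is
$O(a^n)$ for each $n$, uniformly in $y$ and in time. Such bounds are preserved
by conditional expectations given $\cF_t$, $t\ge t_-$, and they can be
multiplied, by H\"older's inequality.

Let $Z$ be a diffusion with $Z_{t_-}=y$ and coefficients bounded by $C$. As
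$L-t_-=O(1)$, we have $e^{|Z_t-y|}=O_*(1)$ on $[t_-,L]$. Also
$Z_t-y=O_*(\sqrt\delta)$ on $U$. Since $\ln S$ is Lipschitz,
\begin{equation}\label{freeze}
S(Z_t)=S(y)\big(1+O_*(\sqrt\delta)\big),\qquad t\in U .
\end{equation}
Taking $Z=X$ and $t=\tau$, we deduce that
\begin{equation}\label{moments}
L\,\E S^2(X_{t_-})=1+O(\sqrt\delta),\qquad
2L\,\E S^3(X_{t_-})=B+O(\sqrt\delta).
\end{equation}
The next two lemmas give the effect of a perturbation inside the window, first
of the order parameter and then of the martingale.

\begin{lemma}\label{l2}
Let $m$ be an order parameter equal to $\bar m$ outside $U$. Suppose that
$\int_Um=O(\eps)$ and $D(t_-)u_{t_-}=O(\eps\sqrt\delta)$. Then
$u^m_0=u_0+O(\eps)$, and $\gamma_m=\gamma-BD+O(\eps\sqrt\delta)$ on $U$.
\end{lemma}

\begin{proof}
Both $m$ and $\bar m$ vanish before $t_-$, equal $1$ after $t_+$, and have
integral $O(\eps)$ on $U$. So $X^m=X$ up to $t_-$, and $X^m-X=O(\eps)$ on $U$.
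Since $u^m_t=\E[T(X^m_{t_+})\mid\cF_t]$, we get $u^m-u=O(\eps)$ on $[0,t_+]$.
Integration by parts improves the bound at the end of the window:
\begin{align*}
X^m_{t_+}-X_{t_+}&=\int_UD'u\,dt+\int_Um(u^m-u)\,dt\\
&=-D(t_-)u_{t_-}-\int_UD\chi\,dW+O(\eps^2)=O_*(\eps\sqrt\delta).
\end{align*}
For $t\in U$, equation (\ref{ito}) gives the two representations
\[
\chi^m_t=\E\Big[S(X^m_{t_+})\,e^{\int_t^{t_+}m\chi^m ds}\,\Big|\,\cF_t\Big]
=\E\Big[S(X^m_{t_+})+\int_t^{t_+}m(\chi^m)^2ds\,\Big|\,\cF_t\Big],
\]
and likewise for $\bar m$. By the first one and (\ref{freeze}), both
$\chi^m_t$ and $\chi_t$ equal $S(y)(1+O_*(\sqrt\delta))$. Inserting this in
the second one and subtracting, we find
\[
\chi^m_t-\chi_t=-D(t)S(y)^2+S(y)\,O_*(\eps\sqrt\delta).
\]
Now multiply by $L(\chi^m_t+\chi_t)$, take expectations, and use
(\ref{moments}).
\end{proof}

\begin{lemma}\label{l3}
Let $k=O(\eps)$ be a measurable function on $[0,L]$ that vanishes outside $U$.
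There is a trial martingale $v$ such that $G^v=G$ on $[0,t_-]$,
\[
(G^v)'=G'+k+O(\eps\sqrt\delta)\ \text{ a.e. on }[t_-,L],\qquad
\cC(v)=\frac{1+o(1)}{4LB}\int k^2dt .
\]
\end{lemma}

\begin{proof}
Put $\kappa=k/B$. Let $Z$ solve the following equation, whose coefficients are
evaluated at $(t,Z_t)$ and are bounded and Lipschitz in space:
\[
dZ=(1+\kappa\Phi_{yy})\,dW+\Big[\bar m\Phi_y-
\big(\kappa+\tfrac12\kappa^2\Phi_{yy}\big)\Phi_{yyy}\Big]dt,\qquad Z_0=H .
\]
Set $v_t=\Phi_y(t,Z_t)$ and $\hat\chi_t=\Phi_{yy}(t,Z_t)$. By It\^o's formula
and the equation for $\Phi$, we have $dv=\sigma\,dW$ with
$\sigma=\hat\chi(1+\kappa\hat\chi)$. The process $Z_tv_t-\Phi(t,Z_t)$ starts
at $Hv_0-\Phi(0,H)$ and ends at $I(v_L)$. Its drift is
\[
\tfrac12\hat\chi(1+\kappa\hat\chi)^2+\tfrac12\hat\chi+\tfrac12\bar mv^2
=\sigma+\tfrac12\kappa^2\hat\chi^3+\tfrac12\bar mv^2 .
\]
Taking expectations yields $\cC(v)=\frac12\int\kappa^2\,\E\hat\chi^3\,dt$.

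We have $Z=X$ up to $t_-$. The Burkholder-Davis-Gundy and Gronwall
inequalities give $Z_t-X_t=O_*(\eps\sqrt\delta)$ on $[t_-,L]$. On this
interval $\Phi_{yy}(t,\cdot)=P_{(\tau-t)_+}S=(1+O(\delta))S$, and
$\ln\Phi_{yy}$ is $2$-Lipschitz in space. Consequently
\[
\hat\chi_t^2-\chi_t^2=S(y)^2O_*(\eps\sqrt\delta)\ \text{ on }[t_-,L],\qquad
\hat\chi_t=S(y)\big(1+O_*(\sqrt\delta)\big)\ \text{ on }U .
\]
Since $(G^v)'=L\,\E(\hat\chi^2+2\kappa\hat\chi^3+\kappa^2\hat\chi^4)-1$, both
claims follow from (\ref{moments}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
We construct two functions $\phi_1,\phi_2$, and show that $4LB\Delta$ lies
between $\int\phi_1^2$ and $\int\phi_2^2$, up to $o(\eps^2\delta)$. Both have
the form
\begin{equation}\label{phi}
\phi(t)=\begin{cases}
0,&t<t_-,\\
\gamma(\max(t,t_*))-1,&t_-\le t\le\tau,\\
\big(\eps-(B-A)(t-\tau)\big)_+,&t>\tau,
\end{cases}
\end{equation}
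with $t_-\le t_*$ and $t_*\in J$. Thus $|\phi|\le\eps$, and $\phi$ vanishes
after $\hat t=\tau+\eps/(B-A)\le\tau+2\eps$. By (\ref{right}) and Lemma
\ref{l1}(a),
\begin{equation}\label{rightphi}
G'=\phi+O(\eps^2)\ \text{ on }[\tau,\hat t\,],\qquad
G'(t)\le C\eps^2-c(t-\hat t\,)\ \text{ on }[\hat t,L].
\end{equation}

For $\phi_2$ take $t_-=\tau-K\delta$ if $r=0$, and $t_-=0$ if $r>0$. Let $K$
be large, so that $t_-\le\tau-\ell$. The function $G(t)-(t-t_-)G'(t)$ is
strictly decreasing on $[t_-,\tau]$, nonnegative at $t_-$ and negative at
$\tau$. Let $t_*$ be its zero. The tangent to $G$ at $t_*$ passes through
$(t_-,0)$. It lies below $G$, so its slope is negative and $t_*\in J$. Also
\begin{equation}\label{tangent}
G(t)\ge\int_{t_-}^t\phi_2\quad\text{on }[t_-,\tau],
\quad\text{with equality on }[t_*,\tau].
\end{equation}
If $r>0$, take $\phi_1=\phi_2$. If $r=0$, take $\phi_1=(\phi_2)_+$; this is
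(\ref{phi}) with $t_-=t_*$ the point of $J$ where $\gamma=1$. In both cases
$\phi_1$ is continuous on $[0,L]$.

\emph{The integrals when $r=0$.} Here $\delta=o(\bar q)$, so $K\delta\le\tau$
eventually. By (\ref{left}), $\gamma'=(1+o(1))A$ on $[\tau-K\delta,\tau]$.
Hence
\begin{equation}\label{int1}
\frac1{4LB}\int\phi_1^2\sim\frac{\eps^3}{12LB}\Big(\frac1A+\frac1{B-A}\Big)
=\frac{\eps^3}{12LA(B-A)} .
\end{equation}
This agrees with (\ref{exact}), since $\xi\to1$. As $|G|\le\eps\ell$ on $J$,
the slope of the tangent is at most $\eps\ell/(K\delta-\ell)$ in absolute
value. Therefore
\begin{equation}\label{int2}
|\phi_2-\phi_1|\le\frac{C\eps}K,\qquad
\int\phi_2^2\le\int\phi_1^2+\frac{C\eps^2\delta}K .
\end{equation}

\emph{The integrals when $r>0$.} Here $\bar q\to0$, so $\tau\to0$ and
$H\le\tau$. It follows that $L\to1$, $\tau\sim\bar q$, $A\sim4\tau$ and
$B\to2$, and that $\gamma''=4+o(1)$ on $[0,\tau]$. Also $\tau/\delta\to1/r$,
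so $t_-=0$ is an admissible start of the window for large $K$. Taylor's
formula at $\tau$ gives, uniformly in $s\in[0,1]$,
\begin{equation}\label{corner}
G'(\tau s)=\tau^2\big(r-2+2s^2+o(1)\big),\qquad
G(0)=\tau^3\big(\tfrac43-r+o(1)\big).
\end{equation}
Thus $r\le\frac43$, and $\xi\to\xi_0=(1-3r/4)^{1/3}$. Moreover
$G(\tau s)-\tau sG'(\tau s)=\frac43\tau^3(\xi_0^3-s^3+o(1))$, so
$t_*/\tau\to\xi_0$. The integral of $\phi_1^2$ over $[\tau,\hat t\,]$ is
$O(\tau^6)$. Hence
\begin{align*}
\frac1{4LB}\int\phi_1^2&\sim\frac{\tau^5}8\int_0^1\big(r-2+2\max(s,\xi_0)^2\big)^2ds\\
&=\frac{2\tau^5}{45}(1-\xi_0)^3(1+3\xi_0+6\xi_0^2+5\xi_0^3).
\end{align*}
This also agrees with (\ref{exact}), because
$\eps^3/(12LA(B-A))\sim r^3\tau^5/96=\frac2{81}(1-\xi_0^3)^3\tau^5$.

\emph{The lower bound.} Let $m=\bar m+\phi_1'/B$, so that $D=\phi_1/B$. With
the point $t_*$ belonging to $\phi_1$, this function equals
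\begin{equation}\label{trial}
0\ \text{ on }[0,t_*),\quad\gamma'/B\ \text{ on }[t_*,\tau),\quad
A/B\ \text{ on }[\tau,\hat t\,),\quad1\ \text{ on }[\hat t,L].
\end{equation}
It is an order parameter by (\ref{left}), and $\int_Um=O(\eps)$. If $r=0$,
then $D(t_-)=D(0)=0$. If $r>0$, then $u_{t_-}=u_0=O(\delta^{3/2})$ by
(\ref{corner}). So Lemma \ref{l2} applies to $m_\theta$, uniformly in
$\theta\in[0,1]$. It gives
$\gamma_{m_\theta}=\gamma-\theta\phi_1+o(\eps)$ on $U$, and
$D(0)G_{m_\theta}(0)=D(0)G(0)+o(\eps^2\delta)$. Next,
\[
\phi_1(0)G(0)+\int\phi_1G'=\int\phi_1^2+O(\eps^4).
\]
Indeed, the part of this identity on $[t_*,L]$ follows from (\ref{phi}) and
(\ref{rightphi}). The rest vanishes if $r=0$, and equals
$\phi_1(0)G(t_*)=t_*\phi_1(0)^2$ if $r>0$. We conclude that
$V(\theta)=\frac{1-\theta}B\int\phi_1^2+o(\eps^2\delta)$. By (\ref{primal}),
\[
4LB\Delta\ge\int\phi_1^2-o(\eps^2\delta).
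\]

\emph{The upper bound.} Now use the window belonging to $\phi_2$, and apply
Lemma \ref{l3} with
\begin{equation}\label{kchoice}
k=\eps\delta^{2/5}\,\mathbf 1_{[t_-,\tau]}-\phi_2 .
\end{equation}
The first term eventually dominates the error $O(\eps\sqrt\delta)$. So
(\ref{tangent}) shows that $G^v\ge0$ on $[0,\tau]$ and that
$G^v(\tau)=O(\omega)$, where $\omega=\eps\delta^{7/5}$. By (\ref{rightphi}),
$(G^v)'\le O(\eps\sqrt\delta)-c(t-\hat t\,)_+$ on $[\tau,L]$. Integrating, we
get $G^v(t)\le O(\omega)-c(t-\hat t\,)_+^2$ there. Hence
\begin{equation}\label{pospart}
\int_\tau^L(G^v)_+\,dt=O(\eps\omega+\omega^{3/2})=o(\eps^2\delta),
\end{equation}
since $\omega^{3/2}/(\eps^2\delta)=\delta^{11/10}/\sqrt\eps\le C\delta^{1/10}$
by (\ref{scales}). Now (\ref{dual}) gives
\[
4LB\Delta\le\int\phi_2^2+o(\eps^2\delta).
\]
This proves the theorem when $r>0$. When $r=0$, use (\ref{int2}) and let
$K\to\infty$ after $\eps\to0$.
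\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Here $L$ is bounded, $\delta$ is of order $\eps$, and $r=0$. Let $m$ be the
order parameter (\ref{trial}). Since $\gamma'\sim A$ on $[t_*,\tau]$, the
function $s\mapsto m(\tau+\eps s)$ converges almost everywhere to the
distribution function of the stated limit. We compare $m_P$ with $m$ by
perturbing the trial martingale.

Let $g$ be smooth with compact support, and take $K$ so large that this
support lies in $(-K,K)$. Put $g_\eps(t)=\eps^2g((t-\tau)/\eps)$. For
$|\zeta|\le1$, add $\zeta g_\eps'$ to the function (\ref{kchoice}), and let
$v$ be given by Lemma \ref{l3}. The preceding argument now applies to
$G^v-\zeta g_\eps$: this function is nonnegative on $[0,\tau]$ and satisfies
(\ref{pospart}). So (\ref{dual0}), applied to $m_P$, gives
\[
\frac\zeta{2L}\int(m_P-\bar m)g_\eps\le\cC(v)-\Delta+o(\eps^3).
\]
Expand the square in the formula for $\cC(v)$. Using (\ref{int1}),
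(\ref{int2}), Theorem \ref{t2} and
$-\int\phi_1g_\eps'=B\int(m-\bar m)g_\eps$, we find
\[
\cC(v)-\Delta\le\frac\zeta{2L}\int(m-\bar m)g_\eps
+M\big(\zeta^2+K^{-1}+o(1)\big)\eps^3,
\]
where $M$ depends only on $g$ and on the limit point. Therefore
\[
\zeta\int(m_P-m)(\tau+\eps s)\,g(s)\,ds\le2LM\big(\zeta^2+K^{-1}+o(1)\big).
\]
Let $\eps\to0$, then $K\to\infty$, then $\zeta\to0$ from either side. The
integral must tend to zero. Thus the distribution functions $m_P(\tau+\eps s)$
converge to the stated one against every test function. By monotonicity they
converge at each of its continuity points.
\end{proof}

\begin{proof}[Proof of the Corollary]
(i) Regard $\tau,H>0$ as independent variables, with $Y=H+\sqrt\tau z$ and
$L=\tau/\E T^2(Y)$. We have $\E[TS(Y)]>0$, and $yS(y)<T(y)$ for $y>0$. Hence
\[
\tau\,\partial_\tau\E T^2(Y)=\E[(Y-H)\,TS(Y)]<\E T^2(Y),
\]
which says that $\partial_\tau L>0$. So $(\tau,H)$ are smooth local
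coordinates, and $\bar\alpha$ and $\eps$ are smooth. The $H$-derivative of
$\lambda=\tau\,\E S^2(Y)/\E T^2(Y)$ is strictly negative, so
$\nabla\eps\ne0$. By Theorem \ref{t2}, and because $\Delta=0$ for $\eps\le0$
\cite{lop1}, near the given point we have $\Delta=(M+o(1))\eps_+^3$ with a
constant $M>0$. The claim follows.

(ii) For $h=0$ and $\beta>1$ we have $G(0)=0$. Strict convexity gives
$\eps>0$ and $\ell=\tau$, while $\eps\le\beta^2-1\to0$. Lemma \ref{l1}(c)
excludes $r=0$, and then (\ref{corner}) forces $r=\frac43$. Thus
$\Delta\sim\frac2{45}\tau^5$. Finally
$\tau/\beta^2=\bar q=\tau-2\tau^2+O(\tau^3)$ gives $\tau\sim\beta-1$.

(iii) Fix $h$ and let $\beta\to\infty$. By (\ref{g0}),
$\beta(1-\bar q)\le1$. It follows that $\bar\alpha/\beta\to\E|z+h|$ and, since
$\int S^2=\frac43$, that
\[
\eps/\beta\to\tfrac43(2\pi)^{-1/2}e^{-h^2/2}.
\]
For every $N$, the quantities $-F_N$ and $N^{-1}\E\max_\sigma\mathcal H_N$
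differ by at most $(\ln2)/\beta$. It remains to divide the bounds of Theorem
\ref{t1} by $\beta$ and pass to the limit.
\end{proof}

\begin{thebibliography}{99}
\bibitem{sk} D. Sherrington, S. Kirkpatrick, \emph{Solvable model of a
spin-glass}, Phys. Rev. Lett. 35 (1975), 1792.
\bibitem{at} J. R. L. de Almeida, D. J. Thouless, \emph{Stability of the
Sherrington-Kirkpatrick solution of a spin glass model}, J. Phys. A 11 (1978),
983.
\bibitem{ton} F. L. Toninelli, \emph{About the Almeida-Thouless transition
line in the Sherrington-Kirkpatrick mean field spin glass model}, Europhys.
Lett. 60 (2002), 764.
\bibitem{mourrat} J.-C. Mourrat, \emph{Un-inverting the Parisi formula},
arXiv:2308.10715.
\bibitem{guerra} F. Guerra, \emph{Broken replica symmetry bounds in the mean
field spin glass model}, Comm. Math. Phys. 233 (2003), 1.
\bibitem{tal} M. Talagrand, \emph{The Parisi formula}, Ann. of Math. 163
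(2006), 221.
\bibitem{ac} A. Auffinger, W.-K. Chen, \emph{The Parisi formula has a unique
minimizer}, Comm. Math. Phys. 335 (2015), 1429.
\bibitem{jt} A. Jagannath, I. Tobasco, \emph{Some properties of the phase
diagram for mixed $p$-spin glasses}, Probab. Theory Related Fields 167 (2017),
615.
\bibitem{lop1} P. Lopatto, \emph{Replica symmetry up to the de
Almeida-Thouless line in the Sherrington-Kirkpatrick model}, arXiv:2604.11921.
\bibitem{kn} S. Kusuoka, S. Nakajima, \emph{A quantitative replica-symmetric
bound for Sherrington-Kirkpatrick model in the entire de Almeida-Thouless
region}, arXiv:2608.23413.
\bibitem{zhou} Y. Zhou, \emph{Existence of full replica symmetry breaking for
the Sherrington-Kirkpatrick model at low temperature}, preprint (2025).
\bibitem{lop2} P. Lopatto, \emph{Full replica symmetry breaking in the
Sherrington-Kirkpatrick model}, arXiv:2607.11756.
\bibitem{lop3} P. Lopatto, \emph{Parisi measure of the Sherrington-Kirkpatrick
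model with external field}, arXiv:2610.00127.
\bibitem{pei} Y. R. Pei, \emph{Upper deviations of the Sherrington-Kirkpatrick
free energy: the fifth-order law and the onset of constrained Parisi
measures}, arXiv:2610.06480.
\bibitem{cr} A. Crisanti, T. Rizzo, \emph{Analysis of the $\infty$-replica
symmetry breaking solution of the Sherrington-Kirkpatrick model},
arXiv:cond-mat/0111037.
\bibitem{crt} A. Crisanti, T. Rizzo, T. Temesv\'ari, \emph{On the
Parisi-Toulouse hypothesis for the spin glass phase in mean-field theory},
arXiv:cond-mat/0302538.
\bibitem{jkr} V. Jani\v s, A. Kl\'\i\v c, M. Ringel, \emph{Replica-symmetry
breaking: discrete and continuous schemes in the Sherrington-Kirkpatrick
model}, arXiv:0711.3384.
\bibitem{jtdp} A. Jagannath, I. Tobasco, \emph{A dynamic programming approach
to the Parisi functional}, Proc. Amer. Math. Soc. 144 (2016), 3135.
\bibitem{chen} W.-K. Chen, \emph{Variational representations for the Parisi
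functional and the two-dimensional Guerra-Talagrand bound}, Ann. Probab. 45
(2017), 3929.
\end{thebibliography}

\end{document}
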